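# Random Walks and a Pólya Dichotomy for Derivative-Free Optimization based on Non-Commutative Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sinusoidal Euler and Heun algorithms of Feiling, Zeller and Ebenbauer are studied at a fixed step size. For steep objective functions, most distant orbits of these deterministic algorithms are shown to follow a random walk. For every positive definite quadratic objective with Gaussian measurement noise, the rescaled iterates are shown to converge to Brownian motion. The noisy iterates are recurrent in dimensions one and two and diverge almost surely in all higher dimensions.

## 1 INTRODUCTION

Extremum seeking methods often run indefinitely with constant parameters, so their long-time behavior for a given tuning matters. In continuous time they can be analyzed through Lie brackets [4], and placing the measured cost inside a sinusoid keeps the update rate bounded [5]. Feiling, Zeller and Ebenbauer [1] designed discrete-time counterparts in which a composition of non-commutative maps approximates a gradient step. They emphasize that their algorithms are deterministic, and they report from simulations a better tolerance to noise than finite differences. More general exploration sequences are treated in [2], and degenerate minima in [3].

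The constant-step stability results in [1]–[3] are semi-global: a bounded set of initial points is fixed first, and the step size is chosen afterwards. In this paper, we reverse the order. *Once the step size is fixed, what do the algorithms do far from the minimizer, and what does noise do to them in the long run?* We find that they behave like random walks. As in Pólya's theorem, the dimension decides whether they come back.

Randomness generated by deterministic iterations has been studied before. Kong and Tao [6] obtain it for gradient descent on objectives with a fine-scale perturbation, whereas our objectives may be convex polynomials. Diffusion limits of extremum seeking [7] rely on injected Brownian forcing and a frequency tending to infinity. The closest mechanism is phase randomization in the standard map. Rechester and White [8] computed its corrections by Fourier expansion, Blumenthal [9] proved limit theorems for a coupling that grows with time, and Dolgopyat [10] studied escape in related bouncing-ball models. Here the coupling is a partial derivative of the objective. It depends on the orbit, and for $n\ge2$ it vanishes on unbounded hypersurfaces which the orbit keeps crossing. We borrow the coupling of intertwined chains [11], corrected test functions [12], and Lyapunov criteria of Lamperti type [13]. To our knowledge, the question above has not been studied for these algorithms.

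Our contributions are twofold. Firstly, for steep objectives we couple the noise-free orbit to a random walk, with an error that does not grow in time. Secondly, we prove a Brownian limit and decide recurrence for the noisy algorithms on all positive definite quadratics, for every step size and initial point. Section 2 recalls the algorithms and explains the idea. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendix.

*Notation.* $B(x,r)$ is the closed Euclidean ball, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\langle u\rangle=1+|u|$. Integrals over tori are normalized, and a bar denotes the mean over a phase variable. We write $d_{TV}$ for total variation distance and $\Delta$ for the Laplacian. Positive constants $c,C$ may change from line to line and depend on the fixed data, but not on the initial point.

## 2 MAIN IDEA AND ALGORITHM

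### 2.1 Non-Commutative Maps

Let $J:\mathbb R^n\to\mathbb R$ and $h>0$. With the pair $\sin J,\cos J$, the switched vector field of [1] is

$$g_k(x)=\sin\big(J(x)+k\pi/2\big)\,e_{l(k)},\qquad l(k)=(\lfloor k/4\rfloor \bmod n)+1. \tag{1}$$

The Euler and Heun algorithms are $x_{k+1}=M_k(x_k)$ with, respectively,

$$M_k(x)=x+\sqrt h\,g_k(x),\qquad M_k(x)=x+\tfrac{\sqrt h}{2}\Big(g_k(x)+g_k\big(x+\sqrt h\,g_k(x)\big)\Big). \tag{2}$$

We call $4n$ steps a *cycle*. On compact sets a cycle equals $x\mapsto x-h\nabla J(x)+\mathcal O(h^{3/2})$ [1, Theorem 1]. The substitution $x\to\sqrt h\,x$ reduces any fixed step size to $h=1$, and the lemmas below use this normalization.

### 2.2 Random Phases

Where $\sqrt h\,|\partial_lJ|$ is large, one step typically changes the argument of the sine by many periods. This suggests replacing each argument by an independent uniform angle, which gives the random walk

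$$S_{k+1}=S_k+\sqrt h\,\omega_k\,e_{l(k)}. \tag{3}$$

The $\omega_k$ are independent copies of $\sin\Psi$ (Euler) or $\frac12(\sin\Psi+\sin\Psi')$ (Heun), with $\Psi,\Psi'$ independent and uniform on $\mathbb T$. Their variance is $v=1/2$ and $v=1/4$, respectively.

The turning points of the sine cause errors of order $|\partial_lJ|^{-1/2}$. For steep objectives these errors can be summed along the walk. For quadratics they cannot, and even a drift of order $1/|x|$ could change recurrence into transience. In the noisy case we show that the leading drift oscillates and that the next term cancels by symmetry. The same symmetry controls the drift near the hyperplanes $\partial_lJ=0$.

## 3 MAIN RESULTS

All results hold for both algorithms in (2). We begin without noise, with an estimate for one step on a line.

**Lemma 1.** Let $I$ be a compact interval of length $2a$, and let $\theta\in C^2$ be convex on $I^+=I+[-1,1]$. Let $M$ be either scalar map in (2), with $h=1$ and vector field $\sin\theta$. Let $X$ be uniform on $I$ and independent of $\omega_0$. Then, for all $\kappa\ge1$,

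$$d_{TV}\big(M(X),\,X+\omega_0\big)\le C\big(\kappa^{-1/2}+m(\kappa)\big),$$

where $m(\kappa)$ is the length of $\{x\in I^+:|\theta'(x)|<\kappa\}$ and $C$ depends only on $a$. ▲

**Assumption 1.** $J\in C^2$, and there are $\mu>0$ and $q>3$ such that $\partial_l^2J(x)\ge\mu|x|^q$ for all $l$ and all sufficiently large $|x|$. ▲

**Remark 1.** No upper bound on derivatives is required. Assumption 1 covers every polynomial of degree at least six whose leading form has a positive definite Hessian away from the origin. ▲

**Theorem 1.** Let Assumption 1 hold. Fix $h,a>0$ and $0<p<(q-3)/3$, and put $Q=[-a,a]^n$. For any $z\in\mathbb R^n$, a uniform point $x_0\in z+Q$ and the walk (3) with $S_0=z$ can be coupled so that

$$\mathbb P\big(x_k\in S_k+Q\ \text{ for all }k\le\tau_r\big)\ge1-Cr^{-p}\qquad\text{for all }r\ge1.$$

Here $\tau_r\le\infty$ is the first time at which $|S_k|\le r$, and $C$ is independent of $z$ and $r$. ▲

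The cube $Q$ may be arbitrarily small, and the only randomness in the orbit is its initial point. Lemma 1 and Theorem 1 are proved in Appendices A.1 and A.2.

**Corollary 1.** In the setting of Theorem 1:

1. If $n\le2$, then for every $z$ and $r\ge1$, the orbits of all but a fraction $Cr^{-p}$ of the points of $z+Q$ enter $B(0,r+a\sqrt n)$.
2. If $n\ge3$, the fraction of $x_0\in z+Q$ for which
$$|x_k|\to\infty\quad\text{and}\quad\limsup_{k\to\infty}\frac{|x_k|}{\sqrt{2k\log\log k}}=\sqrt{vh/n}$$
tends to one as $|z|\to\infty$. ▲

*Proof.* For $n\le2$, $\tau_r<\infty$ almost surely. For $n\ge3$, the walk is transient and obeys the law of the iterated logarithm, and $\mathbb P(\tau_r<\infty)\to0$ as $|z|\to\infty$. Let first $|z|$ and then $r$ tend to infinity. □

For the noisy algorithms, we replace Assumption 1 by the following one.

**Assumption 2.** $J(x)=J^*+\frac12(x-x^*)^\top A(x-x^*)$ with $A$ symmetric positive definite. Each evaluation returns $J+\xi$ with an independent copy of a random variable $\xi$, and $\xi \bmod 2\pi$ has a strictly positive $C^\infty$ density. ▲

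This includes Gaussian noise of any positive variance. Write $X_t=x_{4nt}$ and $K=\nabla J$. The next lemma bounds the drift away from the hyperplanes $K_l=0$. The one after it allows one hyperplane to be crossed.

**Lemma 2.** Let Assumption 2 hold and $h=1$. There is a bounded function $\chi$ such that $Y_t=X_t+\chi(X_t,J(X_t))$ satisfies

$$\big|\mathbb E[Y_{t+1}-Y_t\mid X_t]\big|\le C\big(1+\min_l|K_l(X_t)|\big)^{-3/2}.\qquad\blacktriangle$$

**Lemma 3.** Let Assumption 2 hold and $h=1$. There is $\gamma\in(\frac12,1)$ such that the following holds for all sufficiently large $D$. Let $X_0=x$, and suppose that for some $l$ we have $|K_l(x)|\le D$ and $|K_j(x)|\ge D$ for all $j\ne l$. Put $\rho=D/(4\|A\|)$, and let $\tau_*$ be the exit time from $B(x,\rho)$. If $\varphi\in C^3$ satisfies $|\nabla^i\varphi|\le D^{1-i}$ on $B(x,2\rho)$ for $i=1,2,3$, then every stopping time $\tau\le\tau_*$ satisfies

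$$\Big|\mathbb E\varphi(X_\tau)-\varphi(x)-2v\,\mathbb E\sum_{t<\tau}\Delta\varphi(X_t)\Big|\le CD^\gamma.\qquad\blacktriangle \tag{4}$$

**Theorem 2.** Let Assumption 2 hold. For every $h>0$ and every $x_0\in\mathbb R^n$:

1. As $\Lambda\to\infty$, the process $(\Lambda^{-1}x_{\lfloor\Lambda^2s\rfloor})_{s\ge0}$ converges in law to $\sqrt{vh/n}$ times a standard Brownian motion.
2. If $n\le2$, then almost surely $x_k$ visits every nonempty open set infinitely often.
3. If $n\ge3$, then $|x_k|\to\infty$ almost surely. ▲

Lemmas 2 and 3 and Theorem 2 are proved in Appendices A.3–A.5.

**Remark 2.** The limit depends neither on $A$ nor on the noise law. In every dimension, part 1 gives $\mathbb P(|x_k-x^*|\le r)\to0$ for all $r$, even if $x_0=x^*$. In particular, $X_t$ has no stationary distribution. ▲

## 4 EXAMPLES

First, let $J(x)=|x|^2+|x|^6$ on $\mathbb R^3$, without noise. By [1, Theorem 2], any given ball is attracted to a small neighborhood of the origin once $h$ is small enough. By Corollary 1, for that same $h$ the initial points with divergent orbits have asymptotic density one. Thus the semi-global theorem has no global version, even for strongly convex polynomials.

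Second, take the noise experiment of [1]: $J(x)=(x-2)^2+6$, $h=0.01$, and Gaussian noise of variance $0.04$. Descent with a forward difference of spacing $h$ is the stable linear recursion

$$\bar x_{k+1}-2=0.98\,(\bar x_k-2)-h^2+\xi_k-\xi_k'.$$

Its law converges to a Gaussian of variance $0.08/(1-0.98^2)\approx2.02$. For the Heun algorithm, Theorem 2 shows instead that $x_k/\sqrt k$ converges in law to $\mathcal N(0,0.0025)$. The comparison reported in [1] is therefore eventually reversed. This does not contradict the finite simulation there, since the diffusive regime may begin very late.

## 5 CONCLUSION

At a fixed step size, both sinusoidal algorithms of [1] are governed at large scales by the random walk (3). We proved this without noise for steep objectives, and with noise for all positive definite quadratics. In both settings, return gives way to escape between dimensions two and three. The noise-free result requires growth faster than $|x|^5$, so noise-free quadratic and quartic objectives remain open. It would also be useful to estimate how long the noisy iterates stay near the minimizer before they first leave it.

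## APPENDIX

Throughout, $h=1$. Under Assumption 2 we also translate so that $x^*=0$ and $K(x)=Ax$.

### A.1 Proof of Lemma 1

We may assume $\kappa\ge16$. We treat 1) one half-period, 2) many half-periods, 3) the Euler map, 4) the Heun map.

1) Let $U$ be uniform on $[-\pi/2,\pi/2]$, and let $F=\sin+e$ with $|e|,|e'|\le\epsilon\le1/4$. On the interval where $\cos u\ge2\sqrt\epsilon$, we have $F'\ge\cos u-\epsilon>0$ and $0<1-F^2\le\cos^2u+2\epsilon$. Integrating over this interval, the laws of $F(U)$ and $\sin U$ have common mass at least

$$\frac1\pi\int\min\Big\{1,\frac{F'}{\sqrt{1-F^2}}\Big\}du\ge\frac1\pi\int\Big(1-\frac{2\epsilon}{\cos^2u}\Big)du\ge1-C\sqrt\epsilon .$$

2) Let $f\ge0$ vanish outside a compact interval on which a $C^1$ function $y$ satisfies $|y'|\le1/\kappa$. Let $b\in\{\frac12,1\}$. Then the images of $f(u)\,du\,d\psi$ under $y(u)+b\sin u$ and under $y(u)+b\sin\psi$ differ in total variation by at most

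$$C\Big(\kappa^{-1/2}\int f+\operatorname{Var}_{\mathbb R}f\Big). \tag{5}$$

Indeed, replace $f$ by its infimum on each half-period $j\pi+[-\pi/2,\pi/2]$. This removes mass at most $\pi\operatorname{Var}f$. On each remaining half-period, 1) compares both images with the law of $y(j\pi)+b\sin\Psi$. For the second image, condition on $u$ and take $e$ constant.

3) The set $G=\{x\in I^+:|\theta'|\ge\kappa\}$ has at most two components. On each component of $I\cap G$, use $u=\theta(x)$ and $y=x$. The density $f=1/(2a|\theta'|)$ is monotone, so $\operatorname{Var}f\le C/\kappa$. By (5),

$$d_{TV}\big(X+b\sin\theta(X),\,X+b\sin\Psi\big)\le C\big(\kappa^{-1/2}+m(\kappa)\big). \tag{6}$$

With $b=1$, this is the Euler case. The step-function replacement also gives $\mathbb P(X\in G,\ |\cos\theta(X)|<\kappa^{-1/2})\le C\kappa^{-1/2}$.

4) Put $T(x)=x+\sin\theta(x)$. Keep only those $x\in I\cap G$ with $|\cos\theta(x)|\ge\kappa^{-1/2}$ and $T(x)\in G$. The density of $X+\sin\Psi$ is at most $1/(2a)$. By 3), the discarded probability is therefore at most $C(\kappa^{-1/2}+m(\kappa))$.

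Cut $I\cap G$ into pieces according to the half-period containing $\theta(x)$. Let $p_j$ be the supremum of $1/|\theta'|$ on piece $j$. Except for at most two pieces per component, $\pi p_j$ is bounded by the length of the neighboring piece on the side of smaller $|\theta'|$. Thus $\sum_jp_j\le C$.

Where $|\cos\theta|\ge\kappa^{-1/2}$ in a piece, $T$ is monotone and $|T'|\ge3$. So the retained part of the piece consists of at most two intervals, each mapped into one component of $G$. On each, set $u=\theta(T(x))$ and $y=(x+T(x))/2$. Then the Heun map is $y+\frac12\sin u$, and $|dy/du|\le1/\kappa$. The density of $u$ is

$$f=\frac1{2a\,|\theta'(T(x))|}\cdot\frac{|\zeta|}{|1+\zeta|},\qquad\zeta=\frac1{\theta'(x)\cos\theta(x)},\quad|\zeta|\le\frac14 .$$

For the factors $1/\theta'(T)$, $1/\theta'$ and $1/\cos\theta$, the supremum norm plus the variation is at most $C/\kappa$, $Cp_j$ and $C\sqrt\kappa$, respectively. Hence $\operatorname{Var}f\le Cp_j\kappa^{-1/2}$. Summing (5), we may replace $\sin u$ by $\sin\Psi'$ at cost $C\kappa^{-1/2}$. Since $y=x+\frac12\sin\theta(x)$, inequality (6) with $b=\frac12$ finishes the proof. □

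### A.2 Proof of Theorem 1

The proof consists of 1) the coupling, 2) its one-step error, 3) the summation of errors.

1) Let $U_y$ be uniform on $y+Q$, and put $\varepsilon_k(y)=d_{TV}(M_k(U_y),U_y+\omega_ke_{l(k)})$. Maximal coupling gives, measurably in $y$, a triple $(U,\omega,U')$ such that:

- $U$ is uniform on $y+Q$, and $\omega$ has the law of $\omega_k$;
- given $\omega$, the point $U'$ is uniform on $y+\omega e_{l(k)}+Q$;
- $\mathbb P(U'\ne M_k(U))=\varepsilon_k(y)$.

Start with $(S_0,\tilde x_0)=(z,x_0)$. Given $(S_k,\tilde x_k)=(y,x)$, draw $(\omega,U')$ conditionally on $U=x$, and set $(S_{k+1},\tilde x_{k+1})=(y+\omega e_{l(k)},U')$. By induction, $\tilde x_k$ is uniform on $S_k+Q$ given $S_0,\dots,S_k$, and $S$ is the walk (3). Also $\tilde x_k=x_k$ until the first mismatch. The failure probability is therefore at most

$$\mathbb E\sum_{k<\tau_r}\varepsilon_k(S_k). \tag{7}$$

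2) Let $\mathcal A_R=\{R\le|y|<2R\}$ with $R$ large. For every line $L$ parallel to $e_{l(k)}$, we claim that

$$\sup_{\mathcal A_R}\varepsilon_k+\int_{L\cap\mathcal A_R}\varepsilon_k\le CR^{-q/3}. \tag{8}$$

Condition on the other coordinates of $U_y-y$, and apply Lemma 1 to the restriction $\theta$ of $J+k\pi/2$. Cover $L\cap\mathcal A_R$ by boundedly many segments of length $R/4$ that meet $\mathcal A_R$. On each segment, extended by $a+1$, we have $\theta''\ge H:=cR^q$. Hence $|\theta'(t)|\ge H|t-t_0|$ there for some $t_0$.

The choice $\kappa=H^{2/3}$ always gives the bound $CH^{-1/3}$. If $I^+$ has distance $d\ge1$ from $t_0$, the choice $\kappa=Hd$ gives $C(Hd)^{-1/2}$. The integral is thus at most $C(H^{-1/3}+\sqrt{R/H})$, and (8) follows because $q>3$.

3) The coordinates of the walk are independent. By the local limit theorem, each coordinate increment over $j\ge8n$ steps has density at most $Cj^{-1/2}$. So, from any time and position, (8) bounds the expected contribution of $\mathcal A_R$ to (7) during the next $\lceil R^2\rceil$ steps by $CR^{1-q/3}$.

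Cover the visits to $\mathcal A_R$ before $\tau_r$ by successive windows of this length, each starting at such a visit. Each window is the last one with conditional probability at least $c/\log R$. For $n\le2$, this is the classical lower bound for reaching the unit ball within the window. For $n\ge3$, the walk stays outside $B(0,2R)$ forever after the window with probability at least $c$.

Hence $\mathcal A_R$ contributes at most $CR^{1-q/3}\log R$. Summing over $R=2^jr$, $j\ge0$, proves the theorem for large $r$. Enlarging $C$ covers the remaining $r$. □

### A.3 Proof of Lemma 2

We 1) introduce auxiliary chains, 2) expand their transition laws, 3) construct $\chi$, 4) record second moments for later use.

1) A cycle has $N=4n$ or $N=8n$ evaluations. Let $\psi_j\in\mathbb T$ be the noisy argument of the sine at evaluation $j$, and let $l_j$ be the active coordinate. Starting from $x$, evaluation $i$ takes place at $x+z_i$, and the cycle ends at $x+z$ with $z=z_{N+1}$. Here

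$$z_i=\sum_{j<i}a_{ij}\sin\psi_j\,e_{l_j},\qquad a_{ij}\in\{\tfrac12,1\}.$$

With $\theta=J(x)$, the corresponding values of $J$ are

$$\vartheta_i=\theta+\tfrac12z_i^\top Az_i+\sum_{j<i}a_{ij}\eta_j,\qquad\eta_j=K_{l_j}(x)\sin\psi_j .$$

The vector $\psi$ has density $\prod_{i\le N}w_i(\psi_i-\vartheta_i)$, where the $w_i$ are translates of the density of $\xi\bmod2\pi$.

Allowing any $\theta\in\mathbb T$ defines a Markov chain $(X_t,\theta_t)$ with transition $(x,\theta)\mapsto(x+z,\vartheta_{N+1})$. For $I\subseteq\{1,\dots,n\}$, let $P_I$ be the kernel obtained by replacing each $\eta_j$ with $l_j\notin I$ by an independent uniform variable on $[0,4\pi)$. Write $\mathbb E^I$ for its expectation. The algorithm is $P=P_{\{1,\dots,n\}}$, started with $\theta=J(x)$. All these chains have two properties.

- **(S) Symmetry.** The kernel is invariant under $(x,\theta)\mapsto(-x,\theta+\pi)$. Indeed, adding $\pi$ to every $\psi_j$ as well negates each $z_i$ and preserves each $\eta_j$ and $\psi_i-\vartheta_i$.
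- **(E) Ellipticity.** The $w_i$ are bounded below. Hence the law of all angles over $t$ cycles dominates $c^t$ times the uniform law, under which $X$ is the walk (3) observed once per cycle. In particular, any given displacement is achieved to any given tolerance in bounded time, with probability bounded below uniformly in the state.

2) Let $F(\psi,\vartheta)$ be smooth. Expanding the $w_i$ and $F(\psi,\cdot)$ in Fourier series gives

$$\mathbb E^IF(\psi,\vartheta_{N+1})=\sum_me^{\mathrm i(m_1+\dots+m_{N+1})\theta}\int F_m(\psi)\exp\Big(\mathrm i\sum_{j\le N}\nu_jK_{l_j}\sin\psi_j\Big)d\psi. \tag{9}$$

Here $\nu_j=\sum_{i>j}a_{ij}m_i\in\frac12\mathbb Z$. The sum runs over those $m\in\mathbb Z^{N+1}$ for which $\nu_j=0$ whenever $l_j\notin I$. The amplitudes $F_m$ do not depend on $x$, $\theta$ or $I$. Each of their $C^k$ norms decays faster than any power of $|m|$, with constants bounded by a $C^{k'}$ norm of $F$. All $\nu_j$ vanish exactly when $m_2=\dots=m_{N+1}=0$. Thus

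$$\mathbb E^\emptyset F=\int w_1(\psi_1-\theta)\bar F(\psi)\,d\psi .$$

The stationary phase formula [14, Section 7.7] states that, for smooth periodic $f$ and $|t|\ge\frac12$,

$$\int f(\psi)e^{\mathrm it\sin\psi}d\psi=f(\tfrac\pi2)W(t)+f(-\tfrac\pi2)W(-t)+\mathcal O\big(|t|^{-3/2}\|f\|_{C^4}\big),$$

where $W(t)=(2\pi|t|)^{-1/2}e^{\mathrm i(t-\frac\pi4\operatorname{sgn}t)}$. Applying it in a single variable of (9) gives, for some fixed integer $s\ge1$ and all $I'\subsetneq I$,

$$|\mathbb E^IF-\mathbb E^{I'}F|\le C\|F\|_{C^s}\Big(\min_{j\in I\setminus I'}|K_j|\Big)^{-1/2}. \tag{10}$$

Now let $I\neq\emptyset$, and suppose that $d=\min_{l\in I}|K_l|$ is large. For a list $\lambda$ of $k$ pairs $(l,\nu)$ with $l\in I$ and $\nu\in\frac12\mathbb Z\setminus\{0\}$, put

$$W_\lambda(x)=\prod_{(l,\nu)\in\lambda}W(\nu K_l(x)),\qquad q_\lambda=A\sum_{(l,\nu)\in\lambda}\nu e_l .$$

A *series of degree $k$* is a sum $\sum_\lambda f_\lambda(\theta)W_\lambda(x)$ over such lists, with coefficients that decay rapidly in every $C^j$ norm. It is $\mathcal O(d^{-k/2})$.

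Apply stationary phase successively in the variables with $\nu_j\ne0$. Every remainder is $\mathcal O(d^{-3/2})$, and so are the leading terms after three applications. Therefore

$$\mathbb E^IF=\mathbb E^\emptyset F+(\text{series of degree }1)+(\text{series of degree }2)+\mathcal O(d^{-3/2}). \tag{11}$$

3) Let $\beta(\theta)=\mathbb E^\emptyset z$. Then $\bar\beta=0$ and $\beta(\theta+\pi)=-\beta(\theta)$. By (11), the drift $(P_I-1)(x+\beta)$ is a sum of series of degrees one and two, up to $\mathcal O(d^{-3/2})$.

For a list of length $k$ we have $W_\lambda(x+z)=W_\lambda(x)e^{\mathrm iq_\lambda^\top z}+\mathcal O(d^{-k/2-1})$. Put $p_\lambda(\theta)=\mathbb E^\emptyset e^{\mathrm iq_\lambda^\top z}$. By (11), a series of degree $k\in\{1,2\}$ satisfies

$$(P_I-1)\sum_\lambda c_\lambda W_\lambda=\sum_\lambda(\bar c_\lambda p_\lambda-c_\lambda)W_\lambda+(\text{series of degree }k+1)+\mathcal O(d^{-3/2}).$$

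The nonzero $q_\lambda$ are bounded away from zero. Moreover, $\bar p_\lambda$ is the characteristic function at $q_\lambda$ of one cycle of the walk, which has a density. Thus $|1-\bar p_\lambda|\ge c$ whenever $q_\lambda\ne0$. In that case a drift term $f_\lambda W_\lambda$ is cancelled by adding $c_\lambda W_\lambda$ to $\beta$, where

$$c_\lambda=f_\lambda+\frac{\bar f_\lambda}{1-\bar p_\lambda}\,p_\lambda .$$

We do this first in degree one, where always $q_\lambda\ne0$, and then in degree two. The remaining lists have the form $((l,\nu),(l,-\nu))$, for which $W_\lambda=1/(2\pi|\nu K_l|)$. For these we take $c_\lambda=f_\lambda-\bar f_\lambda$. Taking real parts, we obtain $\chi_0=\beta+\mathcal O(d^{-1/2})$ and constant vectors $b_l$ with

$$(P_I-1)(x+\chi_0)=\sum_{l\in I}\frac{b_l}{|K_l|}+\mathcal O(d^{-3/2}).$$

Set $\chi(x,\theta)=\frac12\big(\chi_0(x,\theta)-\chi_0(-x,\theta+\pi)\big)$. By (S), the drift is antisymmetrized in the same way. The displayed sum is even in $x$, so it cancels. Extending $\chi$ by zero where $d$ is small proves the lemma, for every $P_I$ with $I\ne\emptyset$.

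4) Put $Y_t=X_t+\chi(X_t,\theta_t)$. Write $\delta$ for the increment over one cycle and $\mathbb E_t$ for conditional expectation at time $t$. Let $\Gamma(\theta)$ be the second moment matrix of $z+\beta(\vartheta_{N+1})-\beta(\theta)$ under $P_\emptyset$. Under that kernel $\vartheta_{N+1}$ is uniform and independent of $z$, so

$$\Gamma=\operatorname{Cov}^\emptyset(z)+\overline{\beta\beta^\top}.$$

It follows that $\Gamma\ge c\,\mathrm{Id}$ and $\bar\Gamma=4v\,\mathrm{Id}$. With (10), we conclude that

$$\mathbb E_t\,\delta Y=\mathcal O(d^{-3/2}),\quad\mathbb E_t\,\delta Y\delta Y^\top=\Gamma(\theta_t)+\mathcal O(d^{-1/2}),\quad\mathbb E_t\Gamma(\theta_{t+1})=4v\,\mathrm{Id}+\mathcal O(d^{-1/2}). \tag{12}$$

□

### A.4 Proof of Lemma 3

Let $u_t=K_l(Y_t)$. On $B(x,2\rho)$ we have $|K_l|\le3D/2$ and $|K_j|\ge D/2$ for $j\ne l$. Hence $1+d\ge c\langle u\rangle$ and $\langle u\rangle\le CD$ there. By (12) and Taylor's formula, there is a constant $u_*$ such that, whenever $|u_t|>u_*$,

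$$|\mathbb E_t\,\delta Y|+\big|\mathbb E_t\,\delta|u|\big|\le C\langle u_t\rangle^{-3/2},\qquad\mathbb E_t\,\delta\big(|u|^{1/2}\big)\le-c\langle u_t\rangle^{-3/2}. \tag{13}$$

The same holds on the whole space for $P_{\{l\}}$, with its own $\chi$. Call a state *central* if $|u|\le u_*$. We bound the mean displacement from central states 1) for $P_{\{l\}}$ and 2) for $P$. We then 3) show that $u$ spreads out, and 4) deduce (4).

1) Let $m_t=\mathbb E^{\{l\}}[X_t-X_0]$, which is a function of the initial $(K_l,\theta)$. For $n=1$ we consider only states with $\theta=J(x)$. Let $\bar m_T$ be the supremum of $|m_t|$ over $t\le T$ and central states. By (13), for each unit vector $e$, the process $e^\top Y_t+C|u_t|^{1/2}$ is a supermartingale until the first central state. Hence, at every state,

$$|m_t|\le C\langle u\rangle^{1/2}+\bar m_T\qquad(t\le T). \tag{14}$$

We next find a law $\Pi$ for $(K_l,\theta)$ with two properties. Firstly, $|\int m_t\,d\Pi|\le C$ for all $t$. Secondly, from every central state, the law after a fixed number $t_0$ of cycles dominates $c_0\Pi$, with $c_0>0$.

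For $n\ge2$, take $\Pi$ uniform on $[-1,1]\times\mathbb T$. The integral vanishes by (S). For uniform angles, $\theta_t$ is uniform and independent of $X_t$, because some $\eta_j$ is free. Also, for large $t$, the density of $K_l(X_t-X_0)$ is bounded below on any given bounded interval. So domination follows from (E).

For $n=1$, we describe $\Pi$ by the law of $x$. Let $\Pi_0$ be uniform on $[-1,1]$. Let $\Pi_2$ be the law of $x_4$ when $x_2$ has law $\Pi_0$, and put $\Pi=(\Pi_0+\Pi_2)/2$. Since $J$ is even, $M_{k+2}(-x)=-M_k(x)$ for equal noise values. Therefore the mean position after $4t$ steps from $\Pi_2$ is minus the mean position after $4t+2$ steps from $\Pi_0$. This gives the first property. By ellipticity, the laws at steps $4t_0-2$ and $4t_0$ both dominate a multiple of $\Pi_0$, which gives the second.

The Markov property at $t_0$ and (14) now yield $\bar m_T\le C+(1-c_0)(C+\bar m_T)$. Thus $\bar m_T\le C$, and $|m_t|\le C\langle K_l\rangle^{1/2}$ for all $t$.

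2) Put $\alpha=1/(4s+4)$ and $T=\lfloor D^\alpha\rfloor$. We claim that, under $P$, every central state in $B(x,\rho)$ satisfies

$$|\mathbb E[X_T-X_0]|\le C. \tag{15}$$

For $n=1$ this is 1). For $n\ge2$, write $m_t$ as an integral over all angles of $t$ cycles. With these angles fixed, the displacement is $\mathcal O(t)$ and does not depend on the initial state. The density is a product of $Nt$ factors $w_i$, whose arguments are affine in the initial state with gradients $\mathcal O(t)$. Since $|w_i^{(j)}|\le C_jw_i$, differentiation gives $\|m_t\|_{C^s}\le Ct^{2s+1}$. Now use

$$P^T-P_{\{l\}}^T=\sum_{t<T}P^{T-1-t}\,(P-P_{\{l\}})\,P_{\{l\}}^t .$$

Apply (10) to $F=z+m_t(y+z,\vartheta)$ at the current position $y$. The two mean displacements then differ by at most $CD^{-1/2}T^{2s+2}\le C$, which proves (15).

3) From such a central state, put $\ell=\mathbb E\langle u_T\rangle$. We claim that

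$$\ell\ge cT^{2/5}. \tag{16}$$

By (13), for $C_0$ large, the function $f(u)=|u|-C_0|u|^{1/2}$ has mean increment at least $\langle u\rangle^{-3/2}$ at noncentral states. Choose $u^*>u_*$ such that $f\ge1+\max_{|u|\le u_*}f$ on $\{|u|\ge u^*\}$.

Let an *episode* run from a central state until $|u|\ge u^*$. A completed episode raises $f$ by at least one, and an unfinished one lowers it by at most $C$. By (E), the conditional mean duration of an episode is bounded. Splitting time into episodes and single noncentral cycles gives, for $t\le T$,

$$\mathbb Ef(u_T)-\mathbb Ef(u_t)\ge c\sum_{j=t}^{T-1}\mathbb E\langle u_j\rangle^{-3/2}-C .$$

Since $|u|/2-C\le f(u)\le|u|$, this implies $\mathbb E\langle u_t\rangle\le C\ell$ for all $t\le T$. Taking $t=0$ and using Jensen's inequality, we get $T\ell^{-3/2}\le C\ell$, which is (16).

4) Define

$$\hat\varphi_t=\varphi(Y_t)+\tfrac12\operatorname{tr}\big[\nabla^2\varphi(Y_t)\big(\Gamma(\theta_t)-4v\,\mathrm{Id}\big)\big]=\varphi(X_t)+\mathcal O(1).$$

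At noncentral states, Taylor's formula and (12) give

$$\mathbb E_t\,\delta\hat\varphi=2v\,\Delta\varphi(X_t)+\mathcal O\big(\langle u\rangle^{-3/2}+D^{-1}\langle u\rangle^{-1/2}+D^{-2}\big).$$

The error is $\mathcal O(\langle u\rangle^{-3/2})$, because $\langle u\rangle\le CD$. Split the path into *moves*: one cycle from a noncentral state, and $T$ cycles from a central state. With $\epsilon=C_2T^{-1/5}$, consider

$$Z_t=\pm\Big(\hat\varphi_t-2v\sum_{j<t}\Delta\varphi(X_j)\Big)+C_1|u_t|^{1/2}-\epsilon|u_t| .$$

We choose $C_1$, then $C_2$, and then $D$ large, so that $\epsilon\le1$. By (13), noncentral moves have nonpositive mean increment. Over a central move, the bracket has mean increment $\mathcal O(1+T^2/D)=\mathcal O(1)$ by (15). The mean increment of $Z$ is then at most $C\ell^{1/2}-\epsilon\ell$, which is nonpositive by (16).

By (E), $\mathbb E\tau_*<\infty$. Apply optional stopping at the first endpoint of a move at or after $\tau$. Replacing that time by $\tau$ changes the bracket by $\mathcal O(T)$. Using both signs, the left side of (4) is at most $C(D^{1/2}+\epsilon D+T)$. This proves (4) with $\gamma=1-\alpha/5$. □

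### A.5 Proof of Theorem 2

We 1) divide the path into rounds, and then prove 2) the Brownian limit, 3) recurrence, 4) transience. Note first that (4), applied to $\varphi(y)=c|y-x|^2/D$, gives $\mathbb E\tau_*\ge cD^2$ for large $D$.

1) Let $n\ge2$, and let $D(x)$ be the second smallest of the numbers $|K_l(x)|$. Let $r_{ij}(x)$ be the distance to the subspace $\{K_i=K_j=0\}$, which has codimension two. Then $D/\|A\|\le\min r_{ij}\le CD$. Hence $|y|$ and all $r_{ij}(y)$ stay within a factor of two of their values at $x$ on $B(x,2\rho)$. Put

$$\Phi=\sum_{i<j}r_{ij}^\gamma,\qquad\text{so that}\qquad\Delta\Phi=\gamma^2\sum_{i<j}r_{ij}^{\gamma-2}$$

away from these subspaces.

Fix a large $D_1$. From a point with $D(x)\ge D_1$, a *long round* lasts until $\tau_*$. Lemma 3, applied to $cD^{1-\gamma}\Phi$, shows that the mean increase of $\Phi$ over the round is at least

$$cD^\gamma-CD^{2\gamma-1}\ge cD^\gamma/2. \tag{17}$$

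For points with $D(x)<D_1$, consider the rules "stop when $r_{ij}\ge R$ or after $t$ cycles", with integers $R,t$. We claim that there is $t_*$ such that, from each such point, some rule with $t\le t_*$ increases $\Phi$ by at least one in mean. The first such rule in a fixed enumeration defines a *short round*.

If the claim fails, take a sequence of counterexamples with $t_*\to\infty$. Along a subsequence, each $r_{ij}$ is either bounded by a constant $R_0$ or tends to infinity, and at least one is bounded. Choose $R$ with $R^\gamma/2\ge n^2R_0^\gamma+2$. By (E), there is a fixed $t$ within which that distance reaches $R$ with probability at least $1/2$. Under this rule, the bounded terms of $\Phi$ gain at least two in mean. The other terms change by $o(1)$, since $\gamma<1$. This is a contradiction.

2) Fix $R>0$ and $\varphi_0\in C^3$, and let $\varphi=\varphi_0(\cdot/\Lambda)$. Start anywhere in $B(0,R\Lambda)$, and let $\tau$ be a stopping time no later than the exit from this ball. Then

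$$\Big|\mathbb E\varphi(X_\tau)-\varphi(X_0)-2v\,\mathbb E\sum_{t<\tau}\Delta\varphi(X_t)\Big|\le C\Lambda^{\gamma-1}. \tag{18}$$

For $n=1$, this is Lemma 3 with $D=8R\|A\|\Lambda$. For $n\ge2$, a long round cut at $\tau$ contributes an error of at most $CD^\gamma/\Lambda$, by (4). A short round contributes at most $C/\Lambda$. By 1), each error is at most $C/\Lambda$ times the mean increase of $\Phi$ over the full round. These increases telescope to at most $C\Lambda^\gamma$, which proves (18).

Consider $\Lambda^{-1}X_{\lfloor\Lambda^2s\rfloor}$, stopped on leaving $B(0,R)$. Its jumps are $\mathcal O(1/\Lambda)$. By the strong Markov property and (18) with $\varphi_0=|\cdot-y|^2$, its mean square increment over a time $\epsilon$ after any stopping time is at most $C\epsilon+o(1)$. Aldous' criterion gives tightness.

By (18), every limit point solves the stopped martingale problem for $2v\Delta$. Since $R$ is arbitrary, the unstopped processes converge to Brownian motion with covariance $4v\,\mathrm{Id}$ [12, Chapter 4]. A cycle has $4n$ steps, so undoing the normalization $h=1$ gives part 1.

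3) Let $n\le2$. For $n=1$, use long rounds with $D(x)=|K_1(x)|$. In both dimensions, $D(x)$ is comparable to $|x|$. The function $V(y)=\log\log|y|$ satisfies $\Delta V\le-(|y|\log|y|)^{-2}$ for large $|y|$. By Lemma 3, applied to $cDV$, its mean change over a round is at most

$$-c(\log|x|)^{-2}+C|x|^{\gamma-1},$$

which is negative outside some ball $B(0,r_0)$.

Thus $V$, observed at the ends of rounds and stopped in $B(0,r_0)$, is a nonnegative supermartingale for large $r_0$. It is almost surely bounded. By (E), the path itself is almost surely unbounded, so it must enter $B(0,r_0)$. This holds from every initial point, so the ball is visited infinitely often. Property (E) now gives part 2.

4) Let $n\ge3$, and put

$$V(y)=|y|^{-1/2}-\epsilon\,|y|^{-1/2-\gamma}\Phi(y).$$

We have $\Delta|y|^{-1/2}=-\frac12(n-\frac52)|y|^{-5/2}$, $y^\top\nabla\Phi=\gamma\Phi$, and $\Phi\le C|y|^\gamma$. For a small fixed $\epsilon>0$, it follows that

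$$\tfrac12|y|^{-1/2}\le V\le|y|^{-1/2},\qquad\Delta V\le-\epsilon\,|y|^{-1/2-\gamma}\Delta\Phi .$$

On the ball of a long round, $|\nabla^iV|\le C|x|^{-1/2-\gamma}D^{\gamma-i}$ for $i=1,2,3$. By Lemma 3, the mean change of $V$ is at most $|x|^{-1/2-\gamma}(-cD^\gamma+CD^{2\gamma-1})$. These constants do not depend on $D_1$, so the change is negative if $D_1$ was chosen large enough. Over a short round, the mean change is at most $-\epsilon|x|^{-1/2-\gamma}+C|x|^{-3/2}$, which is negative for large $|x|$.

Hence, for every sufficiently large $r_0$, the function $V$ is a positive supermartingale along rounds until one ends in $B(0,r_0)$. From $|x|\ge16r_0$, this happens with probability at most $1/2$. Otherwise the path never enters $B(0,r_0/2)$.

By (E), from every point of $B(0,r_0/2)$ the chain reaches $\{|x|\ge16r_0\}$ in bounded time with probability bounded below. Therefore $B(0,r_0/2)$ is almost surely visited only finitely often. Since $r_0$ is arbitrary and the steps are bounded, $|x_k|\to\infty$. □
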